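# A Short Proof That VR-SCP Escapes Saddle Points

Claude

*Autonomous unpublished manuscript*

## Abstract

The variance-reduced stochastic cubic-regularized policy gradient method (VR-SCP) of Khorasani et al. finds an approximate second-order stationary point from $\tilde O(\epsilon^{-3})$ trajectories without importance sampling. Its analysis relies on the global convergence theory of gradient methods for nonconvex cubic models. We give a short proof that uses neither this theory nor the maximizer of the model. One inequality, proved by induction, controls both inner solvers, and one martingale controls the gradient error. With the original batch sizes and failure probability, the constant in the guarantee drops from 1300 to 400, and the constant in the iteration bound from 25 to 15. Apart from standard facts, the only result we import is the matrix Hoeffding inequality.

## 1 Introduction

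Policy gradient methods solve reinforcement learning (RL) problems by increasing the expected return $J(\theta)$ of a parameterized policy. Since $J$ need not be concave, a point with a small gradient may be a saddle. A stronger target is an $(\epsilon,\sqrt{\rho\epsilon})$-second-order stationary point (SOSP), at which $\|\nabla J\|\le\epsilon$ and $\lambda_{\max}(\nabla^2J)\le\sqrt{\rho\epsilon}$. Here $\rho$ is a Lipschitz constant of the Hessian.

Cubic regularization reaches such points (Nesterov and Polyak, 2006), even from stochastic gradients and Hessian-vector products (HVPs) alone (Tripuraneni et al., 2018; Zhou and Gu, 2020). For RL, Khorasani et al. (2025, Theorem 3.9 and Corollary 3.10) obtained the rate $\tilde O(\epsilon^{-3})$ with VR-SCP. We call their paper *the source*.

The delicate step is the last iteration. VR-SCP stops when its inner solver makes too little progress on the cubic model, and this failure must be turned into a stationarity guarantee. The source invokes Carmon and Duchi (2016) to infer that the global maximizer of the model is short, and then compares the final step with that maximizer. Can the guarantee be read directly from the failed run?

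We show that it can. Our contributions are the following.

- We prove by a short induction that the model value bounds the cubed length of each gradient ascent iterate. A failed run therefore stays in a small ball, which bounds both the curvature and the final step. This replaces the three solver lemmas that the source imports, and its comparison with the maximizer.
- We bound the gradient error with one martingale, in place of two nested concentration arguments.
- We recover the theorem and its corollary with better constants.

We analyze the actual HVP-based solvers and assume no subproblem oracle. A few printed details of the source need to be corrected or specified. They are listed in Remarks 3.1, 3.5 and 3.10.

Section 2 fixes notation, Section 3 states the algorithm and results, Section 4 discusses earlier work, and Section 5 concludes. The appendices contain complete proofs.

## 2 Preliminaries

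### 2.1 Notations and problem definition

Norms are Euclidean for vectors and spectral for matrices. Consider a Markov decision process with horizon $H$, discount $\gamma\in(0,1)$ and reward $r$. A policy $\pi_\theta$, $\theta\in\mathbb R^d$, induces a density $p_\theta$ on trajectories $\tau=(s_0,a_0,\dots,s_{H-1},a_{H-1})$. Put

$$
J(\theta)=\mathbb E_{\tau\sim p_\theta}\sum_{j<H}\gamma^jr(s_j,a_j),\qquad \Delta_J=\sup J-J(\theta_0),
$$

$$
\Psi_i(\tau)=\sum_{i\le j<H}\gamma^jr(s_j,a_j),\qquad \Phi(\theta,\tau)=\sum_{i<H}\Psi_i(\tau)\log\pi_\theta(a_i|s_i).
$$

For $\tau\sim p_\theta$, the standard estimators

$$
\hat\nabla J(\theta,\tau)=\nabla\Phi,\qquad \hat\nabla^2J(\theta,\tau)=\nabla\Phi\,(\nabla\log p_\theta(\tau))^\top+\nabla^2\Phi
$$

have means $\nabla J(\theta)$ and $\nabla^2J(\theta)$ (Shen et al., 2019).

### 2.2 Stochastic cubic regularized Newton

A gradient estimate $v$, a symmetric Hessian estimate $U$ and a penalty $M$ define the model

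$$
m(h)=\langle v,h\rangle+\tfrac12\langle Uh,h\rangle-\tfrac M6\|h\|^3,\qquad \nabla m(h)=v+Uh-\tfrac M2\|h\|h.
$$

Evaluating either expression takes one product with $U$.

## 3 VR-SCP Algorithm

### 3.1 Description

Let $Q\ge1$ be an integer and $\eta=1/(20L)$. Iteration $t=0,\dots,T-1$ runs as follows, with fresh samples throughout.

1. **Gradient.** If $Q$ divides $t$, let $v_t$ be the average of $\hat\nabla J(\theta_t,\tau)$ over a batch $\mathcal B_{check}$ drawn from $p_{\theta_t}$. Otherwise set
$$
v_t=v_{t-1}+\frac1{S_t}\sum_{s=1}^{S_t}\hat\nabla^2J(\theta_{s,t},\tau_s)h_{t-1},\qquad \theta_{s,t}=\theta_t-\frac s{S_t}h_{t-1},\quad \tau_s\sim p_{\theta_{s,t}}.
$$
2. **Hessian.** Let $U_t$ be the symmetric part of the average of $\hat\nabla^2J(\theta_t,\tau)$ over a batch $\mathcal B_h$ drawn from $p_{\theta_t}$. Let $m_t$ be the model defined by $v_t,U_t$.
3. **Cubic-Subsolver.** If $\|v_t\|\ge L^2/M$, let $h_t$ be the Cauchy point, which maximizes $m_t$ on the ray through $v_t$. Otherwise draw $u$ uniformly from the unit sphere, and obtain $h_t$ by $K$ gradient ascent steps on $m_t+\sigma\langle u,\cdot\rangle$, from $0$ with step size $\eta$.
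4. **Test.** If $m_t(h_t)>\rho^{-1/2}\epsilon^{3/2}/6$, *accept* the step: set $\theta_{t+1}=\theta_t+h_t$ and begin the next iteration.
5. **Cubic-Finalsolver.** Otherwise *reject* the step. Run gradient ascent on $m_t$, from $0$ with step size $\eta$, until the iterate $h$ satisfies $\|\nabla m_t(h)\|<\epsilon/2$. Return $\theta_{out}=\theta_t+h$.

If all steps are accepted, the output is $\theta_T$.

**Remark 3.1 (reading the pseudocode).**

- The source's proof treats $U_t$ as symmetric. Taking the symmetric part makes this true and leaves $m_t$ unchanged.
- Its formula for the Cauchy radius carries the sign used for minimization. We use the maximizing radius $(a+\sqrt{a^2+2M\|v\|})/M$, where $a=\langle Uv,v\rangle/\|v\|^2$.
- It leaves the factors $c'$ in $\sigma$ and $C_s$ in $K$ unspecified. We give explicit ranges in (3). As in Carmon and Duchi (2016, Theorem 3.2), $c'$ then depends on the accuracy and $C_s$ contains a logarithm.
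- Batch sizes are rounded up. If $d=1$, we draw $u$ uniformly from $[-1,1]$, since a random sign could cancel $v_t$ with probability $1/2$.

### 3.2 Convergence Analysis

We use the source's two assumptions.

**Assumption 3.2 (bounded reward).** $|r(s,a)|\le R_0$ for all $s,a$.

**Assumption 3.3 (parameterization regularity).** For all $s,a$, the function $\theta\mapsto\log\pi_\theta(a|s)$ has gradient of norm at most $G$, and its Hessian has norm at most $L_1$ and is $L_2$-Lipschitz.

Call positive constants $W,L,\rho$ *admissible* if, for all $\theta,\theta',\tau$,

$$
\|\hat\nabla J(\theta,\tau)\|\le W,\quad \|\hat\nabla^2J(\theta,\tau)\|\le L,\quad \|\nabla^2J(\theta)-\nabla^2J(\theta')\|\le\rho\|\theta-\theta'\|. \tag{1}
$$

**Lemma 3.4.** *Let $\bar R=R_0/(1-\gamma)^2$ and $L_0=\bar R(HG^2+L_1)$. Under Assumptions 3.2 and 3.3, the following constants are admissible:*

$$
W=\bar RG,\qquad \rho=\bar R(L_2+2HGL_1)+HGL_0,\qquad L=\max\{L_0,\sqrt{6\rho W}\}.
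$$

**Remark 3.5.** The bounds (1) are the properties of $W,L,\rho$ that the source's proof uses. Its printed formulas need correction. The derivation of $\rho$ omits the dependence of $p_\theta$ on $\theta$. The value $L=\bar RL_1G$ scales cubically when $\theta$ is rescaled, whereas Hessians scale quadratically.

**Definition 3.6.** Let $\mu(\theta)=\max\{\|\nabla J(\theta)\|^{3/2},\ \rho^{-3/2}\lambda_{\max}^3(\nabla^2J(\theta))\}$.

Thus $\theta$ is an $(\epsilon,\sqrt{\rho\epsilon})$-SOSP exactly when $\mu(\theta)\le\epsilon^{3/2}$.

From now on, fix admissible constants, $M=4\rho$ and $\xi\in(0,1)$. Write $\delta=\xi/(4T)$ and $\ell=\log(1/\delta)>1$. The batch sizes satisfy

$$
|\mathcal B_{check}|\ge\frac{19440W^2\ell^2}{\epsilon^2},\qquad
|\mathcal B_h|\ge\frac{1080L^2\log(d/\delta)}{\rho\epsilon},\qquad
S_t=\Big\lceil\frac{CQ\|h_{t-1}\|^2}{\epsilon^2}\Big\rceil, \tag{2}
$$

where $C\ge38880L^2\ell^2$. This includes the source's choices. The solver parameters satisfy

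$$
0<\sigma\le\frac\epsilon6,\qquad K\ge\frac{40L}{\sqrt{\rho\epsilon}}\log\frac{2d\epsilon}{\sigma\delta^2}. \tag{3}
$$

**Lemma 3.7 (estimation).** *Let $\rho\epsilon\le L^2$. For each $t<T$, the probability that iteration $t$ is reached and one of the following bounds fails is at most $3\delta$:*

$$
\|v_t-\nabla J(\theta_t)\|\le\epsilon/10,\qquad \|U_t-\nabla^2J(\theta_t)\|\le\sqrt{\rho\epsilon}/5.
$$

**Lemma 3.8 (rejection).** *Let $\rho\epsilon\le L^2$. Fix $v$ and a symmetric $U$ with $\|U\|\le L$. With probability at least $1-\delta$ over $u$, the following implication holds. If the step is rejected, then $U\preceq3\sqrt{\rho\epsilon}\,I$, and Cubic-Finalsolver stops within $O((L/\sqrt{\rho\epsilon})^3)$ steps at a point with $\|h\|\le4\sqrt{\epsilon/\rho}$.*

**Theorem 3.9.** *Suppose Assumptions 3.2 and 3.3 hold. Let $\epsilon>0$, and take the constants of Lemma 3.4, or any other admissible constants with $L^2\ge\rho\min\{\epsilon,6W\}$. Run VR-SCP with $M=4\rho$, the parameters (2) and (3), and $T\ge15\Delta_J\rho^{1/2}\epsilon^{-3/2}$. With probability at least $1-\xi$, it terminates and*

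$$
\mu(\theta_{out})\le400\,\epsilon^{3/2}.
$$

*In particular, the source's bound $1300\,\epsilon^{3/2}$ holds for $T\ge25\Delta_J\rho^{1/2}\epsilon^{-3/2}$.*

**Proof sketch.** By Lemma 3.7, each accepted step raises $J$ by more than $\rho^{-1/2}\epsilon^{3/2}/15$, so some step is rejected. Lemma 3.8 then bounds the curvature and the final step, and Taylor's theorem bounds $\mu$. The full proof is in Appendix B.4.

**Remark 3.10 (range of $\epsilon$).** With the constants of Lemma 3.4, every $\epsilon>0$ is covered, including the source's range $\epsilon\le4L^2\rho/M$. For arbitrary admissible constants it suffices that $\epsilon\le16L^2\rho/M^2=L^2/\rho$, which is the hypothesis of the source's own solver lemma (its Lemma A.3). Some such condition is necessary. Appendix C gives an instance in the printed range on which the algorithm never stops.

**Corollary 3.11.** *Take $Q=\lceil\sqrt\rho M/(\sqrt\epsilon L)\rceil$, $\sigma=\epsilon/6$, $C=\tilde O(1)$, and the smallest permitted $T,K,|\mathcal B_{check}|,|\mathcal B_h|$. On the event of Theorem 3.9, VR-SCP uses $\tilde O(\epsilon^{-3})$ trajectories, stochastic gradients and HVPs. Running it with $\epsilon/55$ in place of $\epsilon$ gives an $(\epsilon,\sqrt{\rho\epsilon})$-SOSP at the same rate.*

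## 4 Related Work

The closest predecessor of the source's analysis is Zhou and Gu (2020, Theorem 5.1), which has the same penalty, iteration bound and constant 1300 for finite sums. Like Tripuraneni et al. (2018), both papers take their solver guarantees from Carmon and Duchi (2016). Chayti et al. (2023) give a unified analysis of stochastic cubic Newton methods, and Sun et al. (2025) obtain $\tilde O(\epsilon^{-3})$ in RL with horizon-independent constants. The methods in these two papers step to an exact optimizer of the model, so their analyses do not cover the stopping rule of VR-SCP.

Three ingredients of our solver argument come from Carmon and Duchi: the sign of $\langle b,x_k\rangle$, exponential growth along an extreme eigenvector, and anti-concentration of the perturbation (their Lemmas 2.3, 4.3 and 4.6). We reprove what we need. The cubic bound in Lemma A.2 also follows from their Lemmas 2.2 and 2.3. Our contribution is its direct derivation, which does not need monotonicity of $\|x_k\|$, and its use to bypass their convergence rates altogether. The principle that iterates either improve or stay local appears in Jin et al. (2018), and uniform convexity of the cubed norm is a standard tool (Nesterov, 2008).

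Estimating gradient differences by a Riemann sum of HVPs, with the number of nodes proportional to the squared step, is due to Arjevani et al. (2020). Shen et al. (2019) used a related estimator in RL. Our concentration argument is the hyperbolic cosine method of Pinelis (1994). Luo et al. (2026) give a general martingale treatment of recursive estimators.

## 5 Conclusion

The guarantee for VR-SCP can be proved without showing that either inner solver approaches a global maximizer. A rejected run stays near the origin, which excludes large positive curvature, and it passes through an almost stationary point of the model. Together these facts force every almost stationary point of the model to be short, including the one that the algorithm returns.

## A Auxiliary Lemmas

**Lemma A.1 (matrix Hoeffding; Tropp, 2012, Theorem 1.3, applied with both signs).** *If $X_1,\dots,X_n$ are independent, centered, symmetric $d\times d$ matrices with $\|X_i\|\le a$, then for $z\ge0$,*

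$$
\Pr\Big(\Big\|\frac1n\sum_iX_i\Big\|\ge z\Big)\le2d\,e^{-nz^2/(8a^2)}.
$$

**Lemma A.2 (value bounds length).** *Let $U$ be symmetric, $\|U\|\le L$ and $\|b\|\le L^2$. Put $f(x)=\langle b,x\rangle+\frac12\langle Ux,x\rangle-\frac23\|x\|^3$. The iterates $x_0=0$, $x_{k+1}=x_k+\eta\nabla f(x_k)$, with $\eta=1/(20L)$, satisfy*

$$
f(x_{k+1})-f(x_k)\ge\tfrac\eta2\|\nabla f(x_k)\|^2,\qquad \|x_k\|^3\le3f(x_k).
$$

**Proof.** Write $r_k=\|x_k\|$ and $f_k=f(x_k)$. Then $x_{k+1}=A_kx_k+\eta b$, where $A_k=I+\eta(U-2r_kI)$. If $r_k\le L$, then $0\preceq A_k\preceq(1+\eta L-2\eta r_k)I$, and so

$$
r_{k+1}\le r_k+\eta(L+2r_k)(L-r_k)\le L.
$$

The iterates therefore stay in the ball of radius $L$. On this ball $\nabla f$ is $5L$-Lipschitz, which gives the first claim.

The matrices $A_k$ commute and are positive semidefinite, so $x_k=P_kb$ with $P_k\succeq0$. Hence $\langle b,x_k\rangle\ge0$, and

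$$
\langle\nabla f(x_k),x_k\rangle=2f_k-\langle b,x_k\rangle-\tfrac23r_k^3\le2f_k-\tfrac23r_k^3.
$$

Expanding $\|x_k+\eta\nabla f(x_k)\|^2$ and using the first claim,

$$
r_{k+1}^2-r_k^2\le4\eta f_k-\tfrac{4\eta}3r_k^3+2\eta(f_{k+1}-f_k)\le\tfrac{4\eta}3(3f_{k+1}-r_k^3).
$$

Assume $r_k^3\le3f_k$, which holds for $k=0$. If $r_{k+1}\le r_k$, then $r_{k+1}^3\le3f_k\le3f_{k+1}$. Otherwise, since $\frac{3L}2\le\frac3{4\eta}$,

$$
r_{k+1}^3-r_k^3\le\tfrac{3L}2(r_{k+1}^2-r_k^2)\le3f_{k+1}-r_k^3.
$$

In both cases $r_{k+1}^3\le3f_{k+1}$. ∎

## B Convergence Analysis

### B.1 Proof of Lemma 3.4

We have $\sum_i|\Psi_i|\le R_0\sum_j(j+1)\gamma^j\le\bar R$. For fixed $\tau$, this gives the following bounds as functions of $\theta$.

| Function | Norm bound | Lipschitz constant |
|---|---|---|
| $\nabla\Phi$ | $\bar RG$ | $\bar RL_1$ |
| $\nabla^2\Phi$ | $\bar RL_1$ | $\bar RL_2$ |
| $\nabla\log p_\theta$ | $HG$ | $HL_1$ |

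Thus $\|\hat\nabla J\|\le W$, $\|\hat\nabla^2J\|\le L_0$, and $\hat\nabla^2J$ is $\bar R(L_2+2HGL_1)$-Lipschitz. Integrating $\|\nabla p_\theta\|\le HGp_\theta$ along a segment gives $\int|p_\theta-p_{\theta'}|\le HG\|\theta-\theta'\|$. The value of $\rho$ now follows from

$$
\nabla^2J(\theta)-\nabla^2J(\theta')=\int\big(\hat\nabla^2J(\theta,\cdot)-\hat\nabla^2J(\theta',\cdot)\big)p_\theta+\int\hat\nabla^2J(\theta',\cdot)(p_\theta-p_{\theta'}).\qquad∎
$$

**Units.** In the remaining proofs, measure $\theta$ in units of $\sqrt{\epsilon/\rho}$ and $J$ in units of $\rho^{-1/2}\epsilon^{3/2}$. This divides gradients, $W$ and $\sigma$ by $\epsilon$, Hessians and $L$ by $\sqrt{\rho\epsilon}$, $C$ by $\rho\epsilon$, and $\mu$ by $\epsilon^{3/2}$. The algorithm and conditions (1)–(3) keep their form. We may therefore take $\epsilon=\rho=1$ and $M=4$. The acceptance threshold is then $1/6$, and $\rho\epsilon\le L^2$ reads $L\ge1$.

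### B.2 Proof of Lemma 3.7

Conditionally on the past, Lemma A.1 with $a=2L$ and $z=1/5$ shows that the Hessian bound fails with probability at most $2d\,e^{-|\mathcal B_h|/(800L^2)}\le2\delta$.

For the gradient, let $k=Q\lfloor t/Q\rfloor$. List the trajectories used for $v_k,\dots,v_t$ in the order drawn. Let $D_j$ be the summand contributed by the $j$th trajectory, minus its mean given everything drawn before it. Set $D_j=0$ once the list ends or the algorithm stops sampling.

The means subtracted at iteration $i>k$ form an $S_i$-point Riemann sum for

$$
\nabla J(\theta_i)-\nabla J(\theta_{i-1})=\int_0^1\nabla^2J(\theta_i-\alpha h_{i-1})h_{i-1}\,d\alpha.
$$

The integrand is $\|h_{i-1}\|^2$-Lipschitz. So, if iteration $t$ is reached,

$$
\Big\|v_t-\nabla J(\theta_t)-\sum_jD_j\Big\|\le\sum_{k<i\le t}\frac{\|h_{i-1}\|^2}{2S_i}\le\frac1{2C}<0.04. \tag{4}
$$

Put $Y_j=50\ell D_j$. By (1), $\|D_j\|$ is at most $2W/|\mathcal B_{check}|$ at the checkpoint and $2L\|h_{i-1}\|/S_i$ at iteration $i>k$. By (2), we thus have $\|Y_j\|\le c_j$, where $c_j$ is known before the $j$th draw and, on every run,

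$$
\sum_jc_j^2\le2500\Big(\frac4{19440}+\frac4{38880}\Big)<1.
$$

The function $\varphi(x)=\cosh\|x\|$ satisfies $\nabla^2\varphi\preceq\varphi I$ and $\varphi(x+y)\le e^{\|y\|}\varphi(x)$. For a centered $Y$ with $\|Y\|\le c\le1$, Taylor's formula therefore gives

$$
\mathbb E\,\varphi(x+Y)\le\varphi(x)\Big(1+c^2\int_0^1(1-\alpha)e^{\alpha}\,d\alpha\Big)\le e^{c^2}\varphi(x).
$$

Hence $\varphi(\sum_{j\le n}Y_j)\exp(-\sum_{j\le n}c_j^2)$ is a nonnegative supermartingale, and Fatou's lemma gives $\mathbb E\,\varphi(\sum_jY_j)\le e$. By Markov's inequality and $\delta<1/4$,

$$
\Pr\Big(\Big\|\sum_jD_j\Big\|>0.06\Big)\le\frac e{\cosh3\ell}\le2e\delta^3\le\delta.
$$

Together with (4), this proves the gradient bound. ∎

### B.3 Proof of Lemma 3.8

We first show that, outside an event of probability at most $\delta$, rejection implies

$$
\|v\|\le L^2,\qquad U\preceq3I,\qquad\text{and some $x$ has }\ \|x\|\le1,\ \|\nabla m(x)\|\le1. \tag{5}
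$$

*Cauchy branch.* Rejection gives $\frac16\ge m\big(\frac v{2\|v\|}\big)\ge\frac{\|v\|}2-\frac L8-\frac1{12}$. Hence $L^2\le4\|v\|\le L+2$, so $L\le2$ and $\|v\|\le1$. Then (5) holds with $x=0$.

*Gradient branch.* Here $\|v\|<L^2/4$, so Lemma A.2 applies with $b=v+\sigma u$. Rejection gives

$$
\|x_K\|^3\le3f(x_K)\le\tfrac12+\tfrac12\|x_K\|.
$$

Thus $\|x_K\|\le1$ and $f(x_K)\le\frac13$. Since $f(x_k)$ is nondecreasing, the same lemma gives

$$
\|x_k\|\le1\quad(k\le K),\qquad \eta\sum_{k<K}\|\nabla f(x_k)\|^2\le\tfrac23.
$$

As $\eta K\ge1$, some iterate $x$ has $\|\nabla m(x)\|\le\sqrt{2/3}+\frac16<1$.

It remains to bound $\lambda=\lambda_{\max}(U)$. Let $w$ be a corresponding unit eigenvector. For $z\le1$, the variable $\langle w,u\rangle$ falls in a given interval of length $2z$ with probability at most $\sqrt{dz}$. Indeed, for $d\ne2$ its density is at most $\sqrt d/2$, and for $d=2$ the probability is at most $\arccos(1-2z)/\pi\le\sqrt z$. So $|\langle w,b\rangle|>\sigma\delta^2/d$ outside an event of probability at most $\delta$. Now

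$$
\langle w,x_{k+1}\rangle=\big(1+\eta(\lambda-2\|x_k\|)\big)\langle w,x_k\rangle+\eta\langle w,b\rangle.
$$

If $\lambda>3$, every multiplier is at least $1+\eta$. By (3), $(1+\eta)^K\ge e^{\eta K/2}\ge2d/(\sigma\delta^2)$. Therefore

$$
|\langle w,x_K\rangle|\ge\big((1+\eta)^K-1\big)|\langle w,b\rangle|>1,
$$

which contradicts $\|x_K\|\le1$. This proves (5).

*The final step.* By Lemma A.2 with $b=v$, each step of Cubic-Finalsolver raises $m$ by at least $\eta/8$. Since $m$ is bounded above, the solver stops, at a point $h$ with $\|\nabla m(h)\|<\frac12$. Take $x$ from (5). The identity

$$
2\big\langle\|h\|h-\|x\|x,\ h-x\big\rangle=(\|h\|+\|x\|)\big(\|h-x\|^2+(\|h\|-\|x\|)^2\big)
$$

and $U\preceq3I$ give

$$
\tfrac32\|h-x\|\ge\langle\nabla m(x)-\nabla m(h),\,h-x\rangle\ge(\|h\|-3)\|h-x\|^2.
$$

If $\|h\|>4$, then $\|h-x\|>3$ and this inequality fails. Hence $\|h\|\le4$. Finally, $m(h)\le4L^2+24$, so the number of steps is at most $8m(h)/\eta=O(L^3)$. ∎

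### B.4 Proof of Theorem 3.9

Suppose first that $L\ge1$. With probability at least $1-4T\delta=1-\xi$, the conclusions of Lemmas 3.7 and 3.8 hold at every iteration reached. We work on this event.

Consider an accepted step of length $s=\|h_t\|$. Since $1+s^3-s-s^2=(1-s)^2(1+s)\ge0$, Taylor's theorem gives

$$
J(\theta_{t+1})-J(\theta_t)\ge m_t(h_t)+\Big(\frac23-\frac16\Big)s^3-\frac{s+s^2}{10}>\frac1{15}+\frac25s^3. \tag{6}
$$

As $T\ge15\Delta_J$, some step $t<T$ is rejected. The output is then $\theta_t+h$, where $\|h\|\le4$, $\|\nabla m_t(h)\|<\frac12$ and $U_t\preceq3I$. Using $v_t+U_th=\nabla m_t(h)+2\|h\|h$, we obtain

$$
\|\nabla J(\theta_t+h)\|\le\|v_t+U_th\|+\tfrac1{10}+\tfrac15\|h\|+\tfrac12\|h\|^2\le41.4,
$$

$$
\lambda_{\max}(\nabla^2J(\theta_t+h))\le3+\tfrac15+\|h\|\le7.2.
$$

Therefore $\mu(\theta_{out})\le\max\{41.4^{3/2},7.2^3\}<400$.

If instead $L<1$, the hypothesis gives $W<\frac16$. Every $h$, with $s=\|h\|$, then satisfies

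$$
6m_0(h)\le s(1-s)+4s^2(1-s)\le\tfrac14+\tfrac{16}{27}<1.
$$

So the first step is rejected. Since $\|v_0\|<\frac12$, the output is $\theta_0$, and $\mu(\theta_0)\le\max\{W^{3/2},L^3\}<1$. ∎

### B.5 Proof of Corollary 3.11

Since $s^2\le\frac13+2s^3$, summing (6) over the accepted steps gives $\sum\|h_t\|^2\le5\Delta_J$. In the original units this reads $\sum\|h_t\|^2\le5\Delta_J/\sqrt{\rho\epsilon}$. With $T=O(\epsilon^{-3/2})$ and $Q=\Theta(\epsilon^{-1/2})$, the number of trajectories is at most

$$
\Big(\frac TQ+1\Big)|\mathcal B_{check}|+T(|\mathcal B_h|+1)+\frac{CQ}{\epsilon^2}\cdot\frac{5\Delta_J}{\sqrt{\rho\epsilon}}=\tilde O(\epsilon^{-3}).
$$

The solvers apply the matrices $U_t$ a total of $O(TK+\epsilon^{-3/2})=\tilde O(\epsilon^{-2})$ times, and each application costs $O(|\mathcal B_h|)=\tilde O(\epsilon^{-1})$ HVPs. The last claim follows from $400<55^{3/2}$. ∎

## C The Range of Accuracies for Cubic-Finalsolver

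The printed condition $\epsilon\le4L^2\rho/M=L^2$ does not by itself ensure termination. Take $H=1$, one state, actions $a=\pm1$, reward $r=a$, policy $\pi_\theta(a)=1/(1+e^{-a\theta})$, and $\theta_0=0$. Then $J(\theta)=\tanh(\theta/2)$, and every batch gives $v_0=\frac12$ and $U_0=0$.

Any $W,L\ge1$ with $\rho=10^4L^2$ are admissible. The source's formulas also produce such constants, because $L_2$ may be chosen arbitrarily large. The accuracy $\epsilon=1$ lies in the printed range.

In the units of Appendix B, $\eta=5$ and $m_0(h)=\frac h2-\frac23|h|^3\le\frac16$, so the first step is rejected. Cubic-Finalsolver starts with gradient $\frac12$ and iterates

$$
y\mapsto y+\tfrac52-10|y|y.
$$

Its first iterate is $\frac52$. The set $\{|y|\ge\frac52\}$ is invariant under this map, and $|m_0'|\ge12$ on it. The solver therefore never stops.
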